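# Optimal Hardness of Privacy on Small Universes from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a polynomial-time differentially private algorithm answer a fixed family of $2^\lambda$ statistical queries when the data universe $X$ has polynomial size? Kowalczyk, Malkin, Ullman, and Zhandry (TCC'16) ruled out constant error for datasets of $n$ rows and $|X|=\tilde O(n^7)$, assuming indistinguishability obfuscation. Later work dispensed with obfuscation but needed a superpolynomial universe.

We remove obfuscation and obtain the optimal universe size. Assuming only that one-way functions exist, we prove:

1. For every polynomial $n\ge\lambda$, there is an explicit family of at most $2^\lambda$ queries on a universe of size $O(n^2/\lambda)$ that no efficient differentially private algorithm answers to within $\pm1/3$.

2. For $|X|\ge\lambda$, $\varepsilon\le1$, and $\delta$ at most a small constant times $\varepsilon$, the best error that efficient $(\varepsilon,\delta)$-differentially private algorithms can guarantee for every fixed family is
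$$\Theta\left(\min\left\{1,\ \frac{\sqrt{\lambda|X|}}{\varepsilon n},\ \sqrt{\frac{\lambda}{\delta n}}\right\}\right).$$

Thus, on the hardest families, no efficient algorithm improves by more than a constant factor on publishing either a noisy histogram or a random sample of the rows. The proof replaces traitor tracing with a weaker object, which we build from pseudorandom functions and distributed point functions. Its analysis uses a hybrid argument in which the squares of the distinguishing advantages add.

## 1 Introduction

A curator holding sensitive data would like to publish one summary from which many statistics can later be estimated. Write the data as $D\in X^n$, with one row per individual. A *statistical query* asks for the fraction of rows that satisfy a predicate. The summary should give approximate answers to all queries in a family $Q$, and it should be *differentially private* [DMNS06].

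With unlimited time, $O(\log|X|\log|Q|)$ rows suffice for constant error [BLR13]. The general algorithms with guarantees of this kind, such as private multiplicative weights [HR10], take time at least linear in $|Q|$. When $X$ is small there is a much faster option, which is to add noise to each entry of the histogram of $D$. This takes time $\mathrm{poly}(n,|X|)$ but needs about $\sqrt{|X|\log|Q|}$ rows.

Kowalczyk, Malkin, Ullman, and Zhandry [KMUZ16] showed that some polynomial dependence on $|X|$ is unavoidable for efficient algorithms. Their hard family has $2^\lambda$ queries and a universe of size $\tilde O(n^7)$. Each query is an obfuscated program, and the theorem assumes indistinguishability obfuscation (iO). Kowalczyk, Malkin, Ullman, and Wichs [KMUW18] later obtained a hard fixed family from one-way functions alone, but its universe is superpolynomial.

Two questions remain. Does hardness on a polynomial-size universe need anything beyond one-way functions? And can efficient algorithms beat the noisy histogram in general? We show that the answer to both is no.

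### 1.1 Our Results

Throughout, $\lambda$ is a computation parameter, queries are named by $\lambda$-bit strings, and efficient means polynomial in $\lambda$. An algorithm is $(\alpha,\beta)$-accurate if, with probability at least $1-\beta$, its summary answers all the queries to within $\pm\alpha$.

**Theorem 1.1 (Hardness for small universes).** *Assume that one-way functions exist. Fix constants $\varepsilon>0$ and $\alpha,\beta\in(0,1)$ with $(1-\alpha)(1-\beta)>1/2$. There is a constant $c_1>0$ with the following property. For every polynomially bounded $n=n(\lambda)\ge\lambda$, there is an efficiently computable family $\{(X_\lambda,Q_\lambda)\}$ with*
$$|X_\lambda|=O(n^2/\lambda),\qquad |Q_\lambda|\le2^\lambda,$$
*for which no efficient algorithm on datasets of size $n$ is both $(\varepsilon,c_1\lambda/n)$-differentially private and $(\alpha,\beta)$-accurate.*

Taking $\alpha=1/3$ and $\beta=1/10$ gives the following comparison.

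| | Assumption | Size of universe |
|---|---|---|
| [KMUZ16, Theorem 1.2] | iO and one-way functions | $\tilde O(n^7)$ |
| [KMUW18] | one-way functions | superpolynomial |
| Theorem 1.1 | one-way functions | $O(n^2/\lambda)$ |

The universe size is optimal up to a constant factor, since the noisy histogram succeeds when $|X|$ is a small constant times $n^2/\lambda$. Our second theorem extends this tightness to smaller errors and to general privacy parameters.

**Theorem 1.2 (The optimal error of efficient algorithms).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $n$ and $N\ge\lambda$ be polynomially bounded, let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/1200$, and put*
$$\alpha^*=\min\left\{1,\ \frac{\sqrt{\lambda N}}{\varepsilon n},\ \sqrt{\frac{\lambda}{\delta n}}\right\}.$$

1. *Every efficiently computable family of at most $2^\lambda$ queries on a universe of size $N$ has an efficient $(\varepsilon,\delta)$-differentially private, $(C_0\alpha^*,1/3)$-accurate algorithm.*
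2. *If one-way functions exist, then there is such a family for which every efficient $(\varepsilon,\delta)$-differentially private, $(\alpha,1/3)$-accurate algorithm has $\alpha\ge c_0\alpha^*$ for all large $\lambda$.*

Part 1 is standard, and the contribution is part 2. In both theorems the hard family is one explicit object with no random setup. The algorithm may be designed for that family and may use any form of summary.

**On the scope of the results.** A companion theorem of [KMUZ16] concerns polynomially many queries on an exponential universe. We do not remove obfuscation from that theorem. With subexponentially secure generators, however, Theorem 1.1 holds with only quasipolynomially many queries (Remark 6.5).

### 1.2 Techniques

Following Dwork et al. [DNR+09], we let rows be decryption keys and queries be ciphertexts. A polynomial-size universe requires keys of $O(\log n)$ bits. In a traitor-tracing scheme the keys come first, and a short ciphertext must then be made to decrypt to prescribed bits under $n$ given keys. This is the task for which [KMUZ16] use obfuscation.

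We sample the ciphertext first and fit the keys to it. A ciphertext consists of a vector $a\in\{0,1\}^r$ and a pseudorandom mask $z$. The key of user $u$ is a pair $(s,w)\in\{0,1\}^r\times\{0,1\}$, and it decrypts to
$$w\oplus\langle a,s\rangle\oplus z(u).$$
We choose $s$ at random and solve for $w$.

**Hiding one user's bit.** A private summary contains little information about one key. It should therefore predict $w\oplus\langle a,s\rangle$ with advantage only about $2^{-r/2}$. This reasoning requires $a$ to be independent of the dataset, whereas we have fitted all the keys to the ciphertext.

To restore independence, we switch to an indistinguishable experiment in which the other users' keys fit $2^r$ ciphertexts at once, one for each $a$. The switch uses the two-seed correlation from the oblivious transfer extension of Ishai, Kilian, Nissim, and Petrank [IKNP03]. We also need to change the mask at one user without changing it elsewhere. A distributed point function [GI14, BGI16] allows this, much as in somewhere equivocal encryption [HJO+16].

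**Hiding a block's bit.** Now let $m$ users share a bit. A user-by-user hybrid bounds the advantage by $m2^{-r/2}$, which for $m=n$ gives a universe of size $n^3$. We instead bound the *squared* advantage by $O(m2^{-r})$.

We use positive tests $h$ that turn into $1/h$ when the hidden bit is flipped. The supremum of $\mathbb E[1-h]$ over all such tests is a squared Hellinger distance. From an efficient test $h$ for a set of users, we construct efficient tests $h_0,h_1$ for its two halves that satisfy
$$1-h=(1-h_0)+(1-h_1).$$
This is an algorithmic form of the short diagonals inequality in Hilbert space, which underlies Enflo's inequality for the cube [Enf69]. The identity loses nothing and only doubles the number of calls to the adversary, so we can iterate it $\log_2m$ times.

**Using many blocks.** To gain the factor $\lambda$, we ask for signed sums over many blocks. Composing a hard instance with a reconstruction attack [DN03] is an idea of Bun, Ullman, and Vadhan [BUV14]. Reconstruction from answers with linear error ordinarily takes exponential time, which our reduction cannot afford. We only need to predict one block from the others, and the method of conditional expectations does this efficiently.

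### 1.3 Related Work

The connection between traitor tracing and privacy is due to [DNR+09]. Tracing schemes from obfuscation [BZ14], bilinear groups [GKRW18], and learning with errors [GKW18] give hard fixed families on superpolynomial universes. The observation that very weak security suffices was developed in [Ull13, KMUZ16, KMUW18].

One-way functions also give hardness when the queries are part of the input [Ull13], or when the summary must be a synthetic dataset [DNR+09, UV11]. Neither restriction is present here. Fingerprinting arguments [BUV14, LT25] give lower bounds against unbounded algorithms. They cannot yield Theorem 1.1 when $n\gg\lambda\log\lambda$, because an accurate inefficient algorithm then exists [BLR13].

Hellinger distance has been used to tighten other cryptographic reductions; see Yasunaga [Yas21]. Our use of sampled conditional expectations resembles the online tampering algorithms of Etesami, Mahloujifar, and Mahmoody [EMM20].

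## 2 Differential Privacy Preliminaries

### 2.1 Differentially Private Algorithms

Two datasets in $X^n$ are *adjacent* if they differ in one row.

**Definition 2.1 ([DMNS06]).** An algorithm $A$ is *$(\varepsilon,\delta)$-differentially private* if, for all adjacent $D,D'$ and all events $\mathcal E$,
$$\Pr[A(D)\in\mathcal E]\le e^\varepsilon\Pr[A(D')\in\mathcal E]+\delta.$$

Applying the definition $g$ times gives *group privacy*: datasets that differ in $g$ rows satisfy the same inequality with parameters $(g\varepsilon,\ ge^{g\varepsilon}\delta)$.

### 2.2 Algorithms for Answering Statistical Queries

For a predicate $q:X\to\{0,1\}$, let $q(D)=\frac1n\sum_iq(D_i)$. An algorithm outputs a summary $S$ and comes with a deterministic *evaluator*, which maps $S$ and the name of $q$ to an answer $q(S)\in[0,1]$.

**Definition 2.2.** An algorithm $A$ is *$(\alpha,\beta)$-accurate for $Q$* if, for every $D\in X^n$,
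$$\Pr_{S\gets A(D)}\big[\,|q(S)-q(D)|\le\alpha\text{ for all }q\in Q\,\big]\ge1-\beta.$$

### 2.3 Computational Efficiency

The parameters defining a problem are functions of $\lambda$ computable in time $\mathrm{poly}(\lambda)$. A family is *efficiently computable* if one polynomial-time algorithm computes $q(x)$ from $x$ and the $\lambda$-bit name of $q$. A private algorithm is *efficient* if both it and its evaluator are.

In the lower bounds we allow all adversaries to be randomized circuits of polynomial size, and we assume one-way functions secure against such circuits. In the upper bounds we ignore the routine matter of sampling noise with finite precision.

### 2.4 Notational Conventions

We write $\mathbb I\{\cdot\}$ for an indicator and $y_{-p}$ for the vector $y$ with coordinate $p$ removed. For a string $v$, its prefixes of lengths $j$ and $j-1$ are $v_{\le j}$ and $v_{<j}$. The empty string is $\emptyset$. Inner products of bit vectors are taken modulo 2, and all other inner products are real. We read $1/0$ as $\infty$.

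## 3 Block-Hiding Schemes

This section defines the object that takes the place of a traitor-tracing scheme.

### 3.1 Syntax and Correctness

There are $B$ *blocks* of $m$ *users* each, and $\mathrm{blk}(u)\in[B]$ denotes the block of user $u$. A *$(B,m,K,\ell)$-scheme* consists of three polynomial-time algorithms.

- $\mathsf{Samp}(1^\lambda)$ outputs a *ciphertext* $c\in\{0,1\}^\ell$.
- $\mathsf{KeyGen}(c,u,b)$ outputs a key $sk\in K$ for user $u$ and bit $b$.
- $\mathsf{Dec}(u,sk,c)$ is deterministic and outputs a bit on every input.

We require *perfect correctness*: $\mathsf{Dec}(u,\mathsf{KeyGen}(c,u,b),c)=b$ always holds.

### 3.2 Block-Hiding Security

The adversary has two parts. The first sees all the keys but must summarize them privately. The second sees the summary and the ciphertext.

> **The game $\mathbf{BlockHiding}$**
>
> 1. Sample $c\gets\mathsf{Samp}(1^\lambda)$, and choose $y\in\{0,1\}^B$ and $p\in[B]$ uniformly.
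> 2. For each user $u$, sample $sk_u\gets\mathsf{KeyGen}(c,u,y_{\mathrm{blk}(u)})$.
> 3. Compute $S\gets A((sk_u)_u)$.
> 4. The predictor $P(S,c,p,y_{-p})$ outputs a bit. The adversary wins if this bit is $y_p$.

**Definition 3.1.** A scheme is *$(\varepsilon,\delta,\gamma)$-block hiding* if the following holds for every efficient $P$ and every efficient $A$ that is $(\varepsilon,\delta)$-differentially private with respect to changing one key. For all large $\lambda$, the adversary wins with probability less than $1/2+\gamma$.

In Section 6 we prove the following theorem.

**Theorem 3.2.** *Assume that one-way functions exist. Let $B$, $m=2^L$, and $2^r$ be polynomially bounded, with integers $L\ge0$ and $r\ge1$. Let $\gamma\in(0,1/2]$ be a rational constant, and suppose that*
$$m\,(e^\varepsilon2^{-r}+\delta)\le\gamma^2/2. \tag{1}$$
*Then there is an $(\varepsilon,\delta,\gamma)$-block-hiding $(B,m,K,\ell)$-scheme with $|K|=2^{r+1}$ and $\ell=O(\sqrt\lambda\log^2\lambda)$.*

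## 4 Hardness of Differential Privacy from Block Hiding

We arrange the blocks in $T$ groups of $J$ and place $g$ copies of each key in the dataset. Theorem 1.1 needs only the case $J=g=1$.

**Theorem 4.1.** *Let $T,J,m,g,n,N$ be polynomially bounded positive integers. Suppose there is a $(TJ,m,K,\ell)$-scheme that is $(g\varepsilon,\ ge^{g\varepsilon}\delta,\ \gamma)$-block hiding, where*
$$\ell=o(\lambda),\qquad T\le\lambda/2,\qquad gTJm\le n,\qquad TJm|K|<N.$$
*Put $\Gamma=1$ if $J=1$, and $\Gamma=2\sqrt{3J}$ otherwise. Then there is an efficiently computable family of at most $2^\lambda$ queries on a universe of size $N$ for which every efficient $(\varepsilon,\delta)$-differentially private, $(\alpha,\beta)$-accurate algorithm on $n$ rows satisfies*
$$(1-\beta)\left(1-\frac{\Gamma\alpha n}{gmTJ}\right)\le\frac12+\gamma+o(1). \tag{2}$$

The predictor in the proof is built on the following lemma.

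**Lemma 4.2 (Sequential estimation).** *Let $f:\{\pm1\}^T\to[-n,n]$ and $\mu\in\mathbb Z^T$ satisfy $f(-\sigma)=-f(\sigma)$ and $|f(\sigma)-\langle\sigma,\mu\rangle|\le E$ for every $\sigma$. There is a $\mathrm{poly}(n,T,\lambda)$-time algorithm with oracle access to $f$ that, in rounds $t=1,\dots,T$, outputs $\hat\mu_t$ and is only afterwards told $\mu_t$. With probability at least $1-2^{-\lambda}$,*
$$\sum_{t=1}^T|\hat\mu_t-\mu_t|\le E+1/\lambda.$$

*Proof.* The algorithm fixes one sign per round. In round $t$, let $\sigma'$ be a uniformly random extension of the signs $\sigma_1,\dots,\sigma_{t-1}$ already fixed, and let $G_t=\mathbb E[\sigma'_tf(\sigma')]$. The algorithm outputs a sample estimate $\hat\mu_t$ of $G_t$. On learning $\mu_t$, it sets $\sigma_t=1$ if $\hat\mu_t\ge\mu_t$, and $\sigma_t=-1$ otherwise.

By Hoeffding's inequality, polynomially many samples ensure that $|\hat\mu_t-G_t|\le1/(\lambda T)$ in all rounds, except with probability $2^{-\lambda}$.

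Let $\psi_t$ be the mean of $f(\sigma')-\langle\sigma',\mu\rangle$ over all extensions $\sigma'$ of $\sigma_1,\dots,\sigma_t$. Then $\psi_0=0$ because $f$ is odd, and $\psi_T\le E$. Moreover,
$$\psi_t-\psi_{t-1}=\sigma_t(G_t-\mu_t)\ge|\hat\mu_t-\mu_t|-\frac1{\lambda T}.$$
Summing over $t$ proves the lemma. ∎

*Proof of Theorem 4.1.* Index the blocks by pairs $(t,j)\in[T]\times[J]$.

If $J=1$, let $\mathcal H=\{+1\}$. Otherwise let $\mathcal H$ be a multiset of $O(J^4)$ vectors in $\{\pm1\}^J$ whose coordinates are uniform and four-wise independent. For example, take one bit of each of $J$ values of a polynomial of degree at most three over a binary field of size between $J$ and $2J$.

**The family.** The universe contains all pairs $(u,sk)$ of a user and a key. We pad it to size $N$ with at least one *blank* element. There is a query $q_{c,\chi,\sigma}$ for each $c\in\{0,1\}^\ell$, $\chi\in\mathcal H$, and $\sigma\in\{\pm1\}^T$. It is zero on blanks, and for $u$ in block $(t,j)$ it is defined by
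$$(-1)^{q_{c,\chi,\sigma}(u,sk)}=\sigma_t\,\chi_j\,(-1)^{\mathsf{Dec}(u,sk,c)}.$$
A query is named by $\ell+O(\log J)+T$ bits, which is at most $\lambda$ for large $\lambda$.

**The summary.** Let $A$ be an algorithm as in the theorem. Given the keys in the game, form a dataset $D$ with $g$ copies of each $(u,sk_u)$, fill the remaining rows with a blank, and output $S\gets A(D)$. By group privacy, this map is $(g\varepsilon,\ ge^{g\varepsilon}\delta)$-differentially private in the keys.

Define $Y_t\in\{\pm1\}^J$ by $Y_{t,j}=(-1)^{y_{(t,j)}}$. Correctness of the scheme gives
$$\frac n{gm}\big(q_{c,\chi,-\sigma}(D)-q_{c,\chi,\sigma}(D)\big)=\sum_t\sigma_t\langle\chi,Y_t\rangle. \tag{3}$$
Let $f_\chi(\sigma)$ be the left side of (3) with $S$ in place of $D$. This function is odd, is bounded by $n$ in absolute value, and can be computed from $S$ and $c$. If $S$ answers every query to within $\alpha$, then $f_\chi$ satisfies the hypothesis of Lemma 4.2 with
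$$\mu_t=\langle\chi,Y_t\rangle,\qquad E=\frac{2\alpha n}{gm}.$$

**The predictor.** On challenge $p=(t,j)$, run the first $t$ rounds of Lemma 4.2 for each $\chi\in\mathcal H$ to obtain estimates $\hat\mu_t(\chi)$. This requires only $Y_1,\dots,Y_{t-1}$, which are determined by $y_{-p}$. Use linear programming to find
$$\hat Y_t\in\operatorname*{arg\,min}_{V\in[-1,1]^J}\ \mathbb E_{\chi\in\mathcal H}\big|\hat\mu_t(\chi)-\langle\chi,V\rangle\big|.$$
Output $0$ with probability $(1+\hat Y_{t,j})/2$, and $1$ otherwise. The output is wrong with probability $|\hat Y_{t,j}-Y_{t,j}|/2$.

**Analysis.** Fix $c$, $y$, the keys, and an accurate $S$. We may regard the runs for different $t$ as initial segments of one run of all $T$ rounds. Put
$$\xi_t=\mathbb E_\chi\big|\hat\mu_t(\chi)-\langle\chi,Y_t\rangle\big|.$$
By Lemma 4.2 and a union bound over $\mathcal H$, we have $\sum_t\xi_t\le E+1/\lambda$ except with negligible probability.

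We claim that $\|\hat Y_t-Y_t\|_1\le\Gamma\xi_t$. If $J=1$, then $\hat Y_t$ is the estimate clipped to $[-1,1]$, and the claim is immediate.

Otherwise let $V=\hat Y_t-Y_t$ and $Z=\langle\chi,V\rangle$. Optimality of $\hat Y_t$ and the triangle inequality give $\mathbb E|Z|\le2\xi_t$. Four-wise independence gives $\mathbb EZ^2=\|V\|_2^2$ and $\mathbb EZ^4\le3\|V\|_2^4$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ then gives $\|V\|_2\le\sqrt3\,\mathbb E|Z|$. The claim follows from $\|V\|_1\le\sqrt J\,\|V\|_2$.

Averaging over $p$, the predictor errs on an accurate summary with probability at most
$$\frac{\Gamma(E+1/\lambda)}{2TJ}+o(1)=\frac{\Gamma\alpha n}{gmTJ}+o(1).$$
The summary is accurate with probability at least $1-\beta$, so block hiding implies (2). ∎

### 4.1 Proof of Theorem 1.1

Choose a rational $\gamma>0$ with $1/2+\gamma<(1-\alpha)(1-\beta)$. Let $m$ be the power of two in $[2n/\lambda,\ 4n/\lambda)$, and set $T=\lfloor n/m\rfloor$ and $J=g=1$. Then $T\le\lambda/2$ and $Tm=(1-o(1))n$.

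Let $2^r$ be the least power of two that is at least $4e^\varepsilon m/\gamma^2$. Set $c_1=\gamma^2/(16e^\varepsilon)$ and $\delta=c_1\lambda/n$. These choices give
$$m(e^\varepsilon2^{-r}+e^\varepsilon\delta)\le\gamma^2/2,$$
so Theorem 3.2 supplies an $(\varepsilon,e^\varepsilon\delta,\gamma)$-block-hiding scheme.

Apply Theorem 4.1 with $N=Tm2^{r+1}+1=O(n^2/\lambda)$. An efficient, private, accurate algorithm would give $(1-\beta)(1-\alpha)\le1/2+\gamma+o(1)$, contradicting the choice of $\gamma$. ∎

### 4.2 Proof of Theorem 1.2

**Upper bound.** A constant summary has error at most $1$.

Adding independent Laplace noise of scale $2/\varepsilon$ to each histogram count is $(\varepsilon,0)$-differentially private. The error of a query is $1/n$ times a sum of at most $N$ noise variables. Since $N\ge\lambda$, Bernstein's inequality and a union bound give maximum error $O(\sqrt{\lambda N}/(\varepsilon n))$ with probability at least $2/3$.

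The third term of $\alpha^*$ matters only if $\delta n\ge\lambda$. In that case, publish $\lfloor\delta n\rfloor$ independently sampled rows. Any given row is sampled with probability at most $\delta$, so this is $(0,\delta)$-differentially private. Hoeffding's inequality and a union bound give maximum error $O(\sqrt{\lambda/(\delta n)})$ with probability at least $2/3$.

**Lower bound.** For large $\lambda$, set
$$g=\min\{n,\lfloor1/\varepsilon\rfloor\},\qquad \bar n=\lfloor n/g\rfloor,\qquad \bar N=\lfloor(N-1)/2^{12}\rfloor,$$
$$R=\min\{\bar n,\bar N\},\qquad T=\min\{\lfloor\lambda/2\rfloor,R\}.$$
Let $m$ be the largest power of two not exceeding
$$\min\left\{\frac{\bar N}R,\ \frac RT,\ \frac1{1200g\delta}\right\}.$$
Each of these three quantities is at least $1$. Finally, let $J=\lfloor R/(Tm)\rfloor$ and $2^r=2^{11}m$.

We have $R/2\le TJm\le R$. It follows that $gTJm\le n$ and $TJm2^{r+1}\le2^{12}Rm<N$. Also,
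$$m(e\,2^{-r}+3g\delta)\le\frac e{2048}+\frac1{400}<\frac1{200}.$$
Theorem 3.2 therefore gives a $(1,3g\delta,1/10)$-block-hiding scheme. Since $g\varepsilon\le1$, Theorem 4.1 applies. With $\beta=1/3$, inequality (2) says that $\Gamma\alpha n/(gmTJ)\ge1/10-o(1)$. Hence
$$\alpha^2=\Omega\left(\frac{g^2}{n^2}\cdot T^2Jm^2\right). \tag{4}$$

By the choice of $m$,
$$T^2Jm^2\ge\frac{TRm}2\ge\frac14\min\left\{T\bar N,\ R^2,\ \frac{TR}{1200g\delta}\right\}.$$
There are three cases.

- If $R=\bar N$, the minimum equals $T\bar N$. This is $\Omega(\lambda N)$ because $N\ge\lambda$.
- If $R=\bar n=T$, then directly $T^2Jm^2\ge\bar n^2$.
- Otherwise $R=\bar n$ and $T=\lfloor\lambda/2\rfloor$, and we substitute these values in the minimum.

In every case,
$$T^2Jm^2=\Omega\big(\min\{\bar n^2,\ \lambda N,\ \lambda\bar n/(g\delta)\}\big).$$
Since $g\bar n\ge n/2$, equation (4) gives
$$\alpha^2=\Omega\big(\min\{1,\ g^2\lambda N/n^2,\ \lambda/(\delta n)\}\big).$$
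Either $g=n$, in which case the middle term is at least $1$, or $g\ge1/(2\varepsilon)$. In both cases $\alpha=\Omega(\alpha^*)$. All the implied constants are absolute. ∎

## 5 Cryptographic Primitives

We use two primitives with security parameter $\kappa=\lfloor\sqrt\lambda\rfloor$. Both follow from pseudorandom generators, and hence from one-way functions [HILL99]. Their inputs will have $O(\log\lambda)$ bits.

### 5.1 Pseudorandom Functions

A pseudorandom function is an efficiently computable map $F(k,\cdot)$ with a key $k\in\{0,1\}^\kappa$ and, for us, a one-bit output. For uniform $k$, no efficient oracle algorithm distinguishes it from a uniformly random function with non-negligible advantage. Such functions exist if one-way functions do [GGM86, HILL99].

### 5.2 Distributed Point Functions

Distributed point functions were introduced by Gilboa and Ishai [GI14]. We use the construction of Boyle, Gilboa, and Ishai.

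**Theorem 5.1 ([BGI16]).** *If one-way functions exist, there are a randomized polynomial-time algorithm $\mathsf{Share}$ and a deterministic polynomial-time algorithm $\mathsf{Val}$ with the following properties. For a point $\omega\in\{0,1\}^\nu$, the algorithm $\mathsf{Share}(1^\kappa,\omega)$ outputs two shares $(d^0,d^1)$ of $O(\kappa\nu)$ bits.*

- *Correctness. With probability one, $\mathsf{Val}(d^0,\omega')\oplus\mathsf{Val}(d^1,\omega')=\mathbb I\{\omega'=\omega\}$ for every $\omega'\in\{0,1\}^\nu$.*
- *Secrecy. For each $b\in\{0,1\}$, the distributions of the single share $d^b$ for any two points are computationally indistinguishable.*

We regard the index $b$ as part of the share $d^b$.

## 6 A Block-Hiding Scheme with Very Short Keys

We now prove Theorem 3.2.

### 6.1 Construction

Identify the users with pairs $u=(p,i)\in[B]\times\{0,1\}^L$, so that each block is the set of leaves of a binary tree. The *nodes* are the pairs $(p,v)$ with $|v|\le L$, encoded as distinct strings of a common length $O(\log\lambda)$. Write $u^{(j)}=(p,i_{\le j})$ for the ancestor of $u$ at depth $j$. Fix an arbitrary node $\omega_0$.

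> $\mathsf{Samp}(1^\lambda)$:
>
> 1. Choose $a\in\{0,1\}^r$ and $k_1,\dots,k_r\in\{0,1\}^\kappa$ uniformly.
> 2. For $j=1,\dots,L$, sample $(d_j^0,d_j^1)\gets\mathsf{Share}(1^\kappa,\omega_0)$ and a uniform bit $x_j$. Put $d_j=d_j^{x_j}$.
> 3. Output $c=(a,k_1,\dots,k_r,d_1,\dots,d_L)$.
>
> The ciphertext defines the mask
> $$z_c(u)=\bigoplus_{t=1}^rF(k_t,u)\ \oplus\ \bigoplus_{j=1}^L\mathsf{Val}(d_j,u^{(j)}).$$
>
> $\mathsf{KeyGen}(c,u,b)$: Choose $s\in\{0,1\}^r$ uniformly. Output $(s,w)$, where $w=b\oplus\langle a,s\rangle\oplus z_c(u)$.
>
> $\mathsf{Dec}(u,(s,w),c)$: Output $w\oplus\langle a,s\rangle\oplus z_c(u)$.

**Parameters.** Correctness is immediate, and a key has $r+1$ bits. Since $r$ and $L$ are $O(\log\lambda)$, a ciphertext has $r+r\kappa+O(L\kappa\log\lambda)=O(\sqrt\lambda\log^2\lambda)$ bits.

### 6.2 Proof of Block-Hiding Security

Suppose that an adversary $(A,P)$ as in Definition 3.1 wins with probability at least $1/2+\gamma$ for infinitely many $\lambda$. For each such $\lambda$, fix a challenge block $p$ for which it does so.

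Put $x_0=y_p$, so that $x=(x_0,\dots,x_L)$ is uniform in $\{0,1\}^{L+1}$. Let $\rho$ denote the coins of $P$, and define
$$W=\big(S,\ a,\ (k_t)_t,\ (d_j^0,d_j^1)_j,\ y_{-p},\ \rho\big).$$
For any $x'\in\{0,1\}^{L+1}$, let $c[x']$ be the ciphertext formed from $W$ by selecting the shares $d_j^{x'_j}$. It does not depend on $x'_0$, and the actual ciphertext is $c[x]$. Also let
$$Z_{x'}(u)=\bigoplus_{j=1}^L\mathsf{Val}\big(d_j^{x'_j},u^{(j)}\big)\ \oplus\ \begin{cases}x'_0&\text{if }\mathrm{blk}(u)=p,\\ y_{\mathrm{blk}(u)}&\text{otherwise.}\end{cases}$$
The key $(s_u,w_u)$ of user $u$ then satisfies
$$w_u=\langle a,s_u\rangle\oplus\bigoplus_{t=1}^rF(k_t,u)\oplus Z_x(u). \tag{5}$$

We will attach an experiment and a test to each node in the tree of block $p$. The value of the root test will be at least $\gamma^2$. Values will add over children, and privacy will make the value at each leaf small.

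#### A tree of hybrids

For a string $v$ with $|v|\le L$, let $H_v$ be the game with one change. For each $1\le j\le|v|$, the pair $(d_j^0,d_j^1)$ is generated for the node $(p,v_{<j}0)$ instead of $\omega_0$. Thus $H_\emptyset$ is the real game. The experiments $H_{v0}$ and $H_{v1}$ are identical, and they differ from $H_v$ only in the point used for pair $|v|+1$.

Let $\mathbf e_0,\dots,\mathbf e_L$ be the unit vectors of $\{0,1\}^{L+1}$, and define
$$\theta_\emptyset=\mathbf e_0,\qquad\theta_{v0}=\mathbf e_{|v|+1},\qquad\theta_{v1}=\theta_v\oplus\mathbf e_{|v|+1}.$$
Then $\theta_v$ is supported on coordinates $0,\dots,|v|$, and $\theta_{v0}\oplus\theta_{v1}=\theta_v$.

**Claim 6.1.** *In $H_v$, for every $x'$ and every user $u$,*
$$Z_{x'\oplus\theta_v}(u)\oplus Z_{x'}(u)=\mathbb I\{u\text{ is in the subtree rooted at }(p,v)\}.$$

*Proof.* Flipping $x'_0$ flips $Z$ exactly on block $p$. For $1\le j\le|v|$, correctness of the shares shows that flipping $x'_j$ flips $Z$ exactly on the subtree of $(p,v_{<j}0)$. These effects add modulo 2. The claim follows by induction along the prefixes of $v$, since the leaves under a right child are those under its parent with those under the left child removed. ∎

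#### Splitting a test between two subtrees

At the root, define
$$h_\emptyset(W,x')=\begin{cases}1/(1+\gamma)&\text{if }P(S,c[x'],p,y_{-p};\rho)=x'_0,\\ 1+\gamma&\text{otherwise.}\end{cases}$$
For $|v|<L$ and $b\in\{0,1\}$, define
$$h_{vb}(W,x')=\frac{1+h_v(W,x')}{1+h_v(W,x'\oplus\theta_{vb})}. \tag{6}$$

**Lemma 6.2.** *For every $W$, $x'$, and $v$:*

1. *$h_v(W,x')\in[1/2,2]$ and $h_v(W,x')\,h_v(W,x'\oplus\theta_v)=1$.*
2. *If $|v|<L$, then $h_{v0}(W,x')+h_{v1}(W,x')=1+h_v(W,x')$.*
3. *$h_v(W,x')$ can be computed efficiently without the shares $d_j^{1-x'_j}$ for $j>|v|$.*

*Proof.* We omit $W$ from the notation.

At the root, part 1 holds because flipping $x'_0$ leaves the prediction unchanged and so reverses whether it is correct. At any other node, (6) is a ratio of two numbers in $[3/2,3]$. Adding $\theta_{vb}$ to $x'$ exchanges its numerator and denominator.

For part 2, the points $x'\oplus\theta_{v0}$ and $x'\oplus\theta_{v1}$ differ by $\theta_v$. By part 1, the values of $h_v$ at these points are $\tau$ and $1/\tau$ for some $\tau>0$. Therefore
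$$h_{v0}(x')+h_{v1}(x')=\big(1+h_v(x')\big)\left(\frac1{1+\tau}+\frac1{1+1/\tau}\right)=1+h_v(x').$$

For part 3, unwinding (6) makes $2^{|v|}\le m$ calls to $h_\emptyset$. Each call is at a point that agrees with $x'$ beyond coordinate $|v|$. The arithmetic can be done exactly. If numerators and denominators have at most $b$ bits at one level, they have at most $2b+1$ bits at the next, so their length is always $O(m)$. ∎

Define the *value* of node $v$ by
$$\Delta_v=\mathbb E_{H_v}\big[1-h_v(W,x)\big].$$
The adversary's success probability gives
$$\mathbb E_{H_\emptyset}[h_\emptyset(W,x)]\le\frac{1/2+\gamma}{1+\gamma}+\Big(\frac12-\gamma\Big)(1+\gamma)\le\Big(\frac12+\frac\gamma2\Big)+\Big(\frac12-\frac\gamma2-\gamma^2\Big).$$
Hence
$$\Delta_\emptyset\ge\gamma^2. \tag{7}$$

**Claim 6.3.** *If $|v|<L$, then $|\Delta_v-\Delta_{v0}-\Delta_{v1}|\le\mathrm{negl}(\lambda)$.*

*Proof.* Let $j=|v|+1$ and condition on $x_j$. Given only the share $d_j^{x_j}$, a distinguisher can generate all the other pairs, form the keys, and run $A$. By Lemma 6.2(3), it can also compute $h_v(W,x)$. It accepts with probability $h_v(W,x)/2$.

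If the share was generated for $\omega_0$, this simulates $H_v$. If it was generated for $(p,v0)$, this simulates $H_{v0}=H_{v1}$. By secrecy, the expectations of $h_v(W,x)$ in the two experiments differ negligibly. In the second experiment, Lemma 6.2(2) shows that $\mathbb E[1-h_v(W,x)]=\Delta_{v0}+\Delta_{v1}$. ∎

One negligible bound serves for all nodes, since the worst node for each $\lambda$ can be built into the distinguisher. The same applies to the leaves below. Summing over the $m-1$ internal nodes and using (7), we obtain
$$\gamma^2\le\sum_{i\in\{0,1\}^L}\Delta_i+\mathrm{negl}(\lambda). \tag{8}$$

#### Making the keys independent of $a$

Fix a leaf $i$ and let $u^*=(p,i)$. Define an experiment $H_i'$ by modifying $H_i$ as follows. For each $t\in[r]$, choose two independent keys $k_t^0,k_t^1$ and set $k_t=k_t^{a_t}$. For every user $u\ne u^*$, set
$$s_{u,t}=F(k_t^0,u)\oplus F(k_t^1,u).$$
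The vector $s_{u^*}$ remains uniform, and every $w_u$ is still given by (5).

The unselected key $k_t^{1-a_t}$ is used only through the values $F(k_t^{1-a_t},u)$ in this formula. Replacing these $r$ functions by independent random functions makes all the $s_u$ uniform and independent, which gives exactly $H_i$. The rest of the experiment and the test $h_i$ are efficient, so pseudorandomness implies
$$\Delta_i\le\mathbb E_{H_i'}\big[1-h_i(W,x)\big]+\mathrm{negl}(\lambda). \tag{9}$$

In $H_i'$, for $u\ne u^*$, we have $a_ts_{u,t}\oplus F(k_t^{a_t},u)=F(k_t^0,u)$. Equation (5) therefore becomes
$$w_u=\bigoplus_{t=1}^rF(k_t^0,u)\oplus Z_x(u), \tag{10}$$
in which $a$ no longer appears.

#### Reducing to the privacy of one key

Sample $x$ as $\bar x\oplus\zeta\theta_i$, where the vector $\bar x$ and the bit $\zeta$ are uniform and independent. Condition on
$$\bar x,\qquad(k_t^0,k_t^1)_t,\qquad(d_j^0,d_j^1)_j,\qquad y_{-p},\qquad\rho.$$
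By Claim 6.1 and (10), this fixes the key of every user other than $u^*$. The remaining randomness consists of the coins of $A$ and the independent uniform variables $a$, $\zeta$, and $s=s_{u^*}$.

By Claim 6.1 and (5), the last bit of the remaining key is
$$w=\langle a,s\rangle\oplus\zeta\oplus\phi(a),\qquad\text{where }\ \phi(a)=\bigoplus_{t=1}^rF(k_t^{a_t},u^*)\oplus Z_{\bar x}(u^*).$$
The conditioning fixes the function $\phi$. Since $\zeta$ is uniform, the variables $a$, $s$, and $w$ are uniform and independent.

The summary is $S\gets M(s,w)$, where $M$ runs $A$ with all the other keys fixed. Any two inputs to $M$ give adjacent inputs to $A$. Moreover, $W$ is now a function of $(S,a)$, so we may define
$$h(S,a,b)=h_i\big(W,\ \bar x\oplus(b\oplus\phi(a))\,\theta_i\big).$$
Then $h_i(W,x)=h(S,a,w\oplus\langle a,s\rangle)$. By Lemma 6.2(1), $h$ takes values in $[1/2,2]$ and satisfies $h(S,a,0)\,h(S,a,1)=1$. These are the hypotheses of the following lemma, which is proved in Section 6.3.

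**Lemma 6.4.** *Let $M$ be a randomized map from $\{0,1\}^r\times\{0,1\}$ to a finite set, such that every two inputs satisfy the $(\varepsilon,\delta)$-differential privacy inequality. Let $h$ take values in $[1/2,2]$ and satisfy $h(S,a,0)\,h(S,a,1)=1$ for all $S$ and $a$. If $a,s\in\{0,1\}^r$ and $w\in\{0,1\}$ are uniform and independent, and $S\gets M(s,w)$, then*
$$\mathbb E\big[1-h(S,a,w\oplus\langle a,s\rangle)\big]\le e^\varepsilon2^{-r}+\delta.$$

Averaging over the conditioning and using (9), we get $\Delta_i\le e^\varepsilon2^{-r}+\delta+\mathrm{negl}(\lambda)$ for every leaf. Now (8) and (1) give
$$\gamma^2\le m(e^\varepsilon2^{-r}+\delta)+\mathrm{negl}(\lambda)\le\gamma^2/2+\mathrm{negl}(\lambda).$$
This is false for large $\lambda$, which proves Theorem 3.2. ∎

**Remark 6.5.** For a $\mathrm{poly}(n)$-size algorithm, every reduction in the proof of Theorem 1.1 has size $\mathrm{poly}(n,\lambda)$ and loses a factor $\mathrm{poly}(n,\lambda)$ in advantage. Ciphertexts have $O(\sqrt\lambda\log^2n)$ bits. Suppose that, for some constant $\eta>0$, circuits of size $2^{\kappa^\eta}$ have advantage at most $2^{-\kappa^\eta}$ against the underlying generator. We may then take $\lambda=\lceil\log^Cn\rceil$ for a large constant $C$. The resulting family has $2^{\mathrm{polylog}(n)}$ queries on a universe of size $O(n^2/\lambda)$, and it is hard for $\mathrm{poly}(n)$-size algorithms.

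### 6.3 Proof of Lemma 6.4

For $k=(s,w)$, let $\pi_k$ be the distribution of $M(k)$, and let $\pi=\mathbb E_k\pi_k$. Averaging the privacy inequality over its second input gives $\pi_k(\mathcal E)\le e^\varepsilon\pi(\mathcal E)+\delta$ for every event $\mathcal E$.

For $S$ in the support of $\pi$, define the truncated likelihood ratio
$$f_S(k)=\min\{\pi_k(S)/\pi(S),\ e^\varepsilon\}.$$
Taking $\mathcal E=\{S:\pi_k(S)>e^\varepsilon\pi(S)\}$ shows that, for every $k$,
$$\sum_S\big|\pi_k(S)-\pi(S)f_S(k)\big|\le\delta. \tag{11}$$

We also have $\mathbb E_kf_S(k)^2\le e^\varepsilon\,\mathbb E_kf_S(k)\le e^\varepsilon$. Define
$$\hat f_S(a)=\mathbb E_{s,w}\big[f_S(s,w)(-1)^{w\oplus\langle a,s\rangle}\big].$$
The $2^r$ characters appearing here are orthonormal, so Bessel's inequality gives
$$\mathbb E_a\,\hat f_S(a)^2\le e^\varepsilon2^{-r}. \tag{12}$$

Write $h(S,a,b)=h^+(S,a)+(-1)^bh^-(S,a)$. The hypotheses on $h$ imply that $(h^+)^2-(h^-)^2=1$, that $1\le h^+\le5/4$, and that $|h^-|\le1$. In particular,
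$$h^+-1=\frac{(h^-)^2}{h^++1}\ge\frac{(h^-)^2}4.$$

The variables $S$ and $a$ are independent, with $S\sim\pi$. In the term involving $h^-$, we use (11) to replace $\pi_k(S)$ by $\pi(S)f_S(k)$, at a cost of at most $\delta$. This gives
$$\begin{aligned}
\mathbb E\big[1-h(S,a,w\oplus\langle a,s\rangle)\big]
&\le\delta+\mathbb E_{S\sim\pi,\,a}\big[1-h^+(S,a)-h^-(S,a)\hat f_S(a)\big]\\
&\le\delta+\mathbb E_{S\sim\pi,\,a}\Big[-\tfrac14h^-(S,a)^2-h^-(S,a)\hat f_S(a)\Big]\\
&\le\delta+\mathbb E_{S\sim\pi,\,a}\big[\hat f_S(a)^2\big].
\end{aligned}$$
The last step completes the square. The lemma now follows from (12). ∎
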